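\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\renewcommand{\thesubsubsection}{\arabic{subsubsection})}

\newcommand{\W}{\mathbf{W}}
\newcommand{\Wb}{\bar{\mathbf{W}}}
\newcommand{\Ub}{\bar U}
\newcommand{\D}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{\bf Sensorless Global Relaminarization of Periodic 2D and 3D\\ Channel Flows by Traveling Waves}
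\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The energy that turbulence draws from the shear of a channel flow can be cut off by the Stokes drift of waves launched from the walls. We study the incompressible Navier--Stokes equations in a two- or three-dimensional channel, periodic along the walls and driven by a constant pressure gradient. The actuation is wall-normal, mirror-symmetric blowing and suction, with zero net flux through each wall. For every Reynolds number and channel size, we construct a finite sum of sinusoidal traveling waves, independent of the state, under which every Leray--Hopf solution converges exponentially in $L^2$ to one smooth, planar, time-periodic flow. Any decay rate below that of the Stokes equations can be prescribed. The limit flow is as close as desired to the Poiseuille profile in time average, and also instantaneously outside an arbitrarily small fraction of the time. It is not the Poiseuille profile itself: when that profile has an unstable sinuous mode, we show that no mirror-symmetric actuation, with or without feedback, makes it exponentially stable. The waves have large amplitude and frequency, and no saving of power is claimed.
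\end{abstract}

\section{Introduction}

A perturbation of a channel flow loses energy by viscosity and gains energy from the shear of the laminar profile. At small Reynolds number the loss dominates and all solutions converge to the Poiseuille flow. At large Reynolds number the gain can sustain turbulence. A central aim of flow control is to restore the first regime by acting only at the walls.

The mathematical results on this problem rely on knowledge of the flow. Feedback laws for the linearized equations have been obtained by backstepping \cite{VK,Krstic} and by spectral methods \cite{Munteanu}. A Lyapunov design gives global stability at small Reynolds number \cite{BLK}. The local result of \cite{CE} uses an open-loop normal input, but that input is computed from the initial state. The same is true of the recent global controllability theorems for no-slip walls \cite{noslip,smalltime,HLZZ}, which hold at every Reynolds number and include purely normal controls.

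Sensorless control, in which one fixed signal is applied whatever the flow does, has mainly been studied by computation. The standard signal is a traveling wave of blowing and suction with zero net flux \cite{Min}. At the Reynolds numbers simulated, suitable downstream waves reduce the amplification of disturbances, prevent transition, and can relaminarize the flow, whereas upstream waves destabilize it \cite{LMK,MJ,LMJ,Mamori}. It has been doubted that relaminarization remains possible in strongly inertial flows; see \cite{Marusic} and the discussion in \cite{MJ}. Belhadjoudja, Krsti\'c and Witrant \cite{BKW} proposed that convection itself could make this kind of actuation globally stabilizing at every Reynolds number. They derived a conditional decay estimate for a feedback law in two dimensions (see Remark~\ref{rem:BKW}). They also contrasted that law with traveling waves, for which there was no global guarantee, and asked for a theory reaching three dimensions.

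We prove such a guarantee for traveling waves. At every Reynolds number, in two and three dimensions, a fixed finite sum of them makes a single laminar flow globally exponentially stable. To our knowledge, this is the first global stabilization theorem for channel flow at arbitrary Reynolds number in which the zero-net-flux input uses no information on the state. The nearest rigorous result of this type that we know is \cite{CMTZ}. It concerns a periodic box with a rapidly oscillating body force, where there is no mean shear to overcome.

The design is a form of vibrational control \cite{BBM}, and has three parts. First, a fast irrotational oscillation acts on vorticity through its Stokes drift $U_S$, as in the theory of Craik and Leibovich \cite{CL}. It is known in oceanography that, in the averaged model, perturbations of a current $\Ub$ draw their energy from the shear of $\Ub+U_S$; see \cite{LP,Pearson}. We choose the oscillation so that $\Ub+U_S$ is almost constant. We then construct a Lyapunov functional for weak solutions of the unaveraged equations, valid on a ball that grows with the frequency. Second, an irrotational oscillation slips along the walls. We cancel the slip by the streaming of much shorter waves. This pumping effect is described in \cite{HF,Ilin}, and it is used with the same scaling in \cite[Section 3.2]{HLZZ} to replace tangential controls by normal ones. Third, we alternate between two frequencies. The lower one brings large states into a bounded set, and the higher one is chosen so that its basin contains that set. This makes the result global.

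\medskip
\noindent\textbf{Notation.} The channel is $\D=(\mathbb R/L_x\mathbb Z)\times(-h,h)$, or its product with $\mathbb R/L_z\mathbb Z$. The distance to the walls is $d:=h-|y|$. The components of a field $w$ are $w^x,w^y,w^z$. A field is \emph{planar} if it is independent of $z$ and $w^z=0$. It is \emph{symmetric} if $w^x,w^z$ are even in $y$ and $w^y$ is odd, and \emph{sinuous} if it has the opposite parities. We write $\nabla^\perp:=(\partial_y,-\partial_x)$ and $[u,v]=\ad_uv:=(u\cdot\nabla)v-(v\cdot\nabla)u$. Brackets $\langle\cdot\rangle$ denote the average over a period.

The norm and inner product of $L^2(\D)$ are $\|\cdot\|$ and $(\cdot,\cdot)$. The spaces $\cH$ and $\cV$ are the closures in $L^2$ and $H^1$ of the smooth divergence-free fields that vanish near the walls. We denote by $\PP$ the orthogonal projector onto $\cH$, which is bounded on every $H^k$, by $A$ the Stokes operator, and by $\|\cdot\|_*$ the norm dual to $\|\nabla\cdot\|$ on $\cV$. For $w\in\cV$, the inequalities of Poincar\'e and Hardy read
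\begin{equation}\label{PH}
\lambda\|w\|^2\le\|\nabla w\|^2,\qquad \lambda:=\frac{\pi^2}{4h^2},\qquad\qquad \|w/d\|\le2\|\nabla w\|.
\end{equation}

\section{Problem statement and main result}

\subsection{Problem statement}

The velocity $\W$ and the pressure $P$ satisfy
\begin{equation}\label{NS}
\W_t-\frac1R\Delta\W+(\W\cdot\nabla)\W+\nabla P=0,\qquad\nabla\cdot\W=0\qquad\text{in }\D,
\end{equation}
where $R>0$ is the Reynolds number and $P+ax$ is periodic, for a given constant $a\ge0$. At the walls,
\begin{equation}\label{BC}
\W|_{y=-h}=-\W|_{y=h}=f(x,t)\,e_y,\qquad\int_0^{L_x}f(x,t)\,dx=0.
\end{equation}
An \emph{input} is a smooth function $f$ with this zero-mean property. This is the wall configuration of \cite{Min,MJ,BKW}. For $f=0$, the Poiseuille flow
\[
\Wb:=\Ub(y)e_x,\qquad\Ub(y):=\frac{Ra}{2}(h^2-y^2),
\]
is an equilibrium.

A \emph{lift} of $f$ is a smooth divergence-free field $G$ with the boundary values \eqref{BC}. The \emph{residual} of any smooth divergence-free field $G$ is
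\[
\cR(G):=\PP\big[G_t-R^{-1}\Delta G+(G\cdot\nabla)G-ae_x\big].
\]
By a \emph{solution} we mean a Leray--Hopf solution on $[0,\infty)$. That is, $w:=\W-G$ is weakly continuous in $\cH$, belongs to $L^2_{\rm loc}([0,\infty);\cV)$, solves
\begin{equation}\label{err}
w_t+R^{-1}Aw+\PP\,\nabla\cdot(G\otimes w+w\otimes G+w\otimes w)+\cR(G)=0
\end{equation}
weakly, and satisfies
\begin{equation}\label{EI}
\frac12\|w(t)\|^2+\int_s^t\Big[R^{-1}\|\nabla w\|^2+((w\cdot\nabla)G,w)+(\cR(G),w)\Big]\le\frac12\|w(s)\|^2
\end{equation}
for $s=0$ and almost every $s>0$, and for all $t\ge s$. The definition does not depend on $G$, because the difference of two lifts is a test field for \eqref{err}. Solutions exist for every $w(0)\in\cH$. In two dimensions they are unique and smooth for $t>0$, and the map $w(0)\mapsto w(t)$ is continuous and compact for $t>0$; see \cite{Temam}.

The objective is to find one input under which all solutions converge to the same flow, close to $\Wb$.

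\subsection{Main result}

\begin{theorem}\label{thm}
Let the two- or three-dimensional channel $\D$, $R>0$ and $a\ge0$ be arbitrary. Let
\[
0<\alpha<\frac{\pi^2}{4Rh^2},\qquad\eps>0,\qquad\rho>0.
\]
There exist $T>0$, $C_0\ge1$, and a $T$-periodic input of the form
\begin{equation}\label{waves}
f(x,t)=\sum_{j=1}^{n}F_j\cos(k_jx-\omega_jt+\vartheta_j),\qquad k_j\in\frac{2\pi}{L_x}\mathbb Z\setminus\{0\},\quad\omega_j\in\frac{2\pi}{T}\mathbb Z,
\end{equation}
with $f(\cdot,0)=0$, for which \eqref{NS}--\eqref{BC} has a smooth, planar, $T$-periodic solution $\W^*$ with the following properties.
\begin{itemize}
\item[(i)] Every solution, with any initial state $\W(0)\in\cH$, satisfies
\begin{equation}\label{GES}
\|\W(t)-\W^*(t)\|\le C_0e^{-\alpha t}\|\W(0)-\W^*(0)\|,\qquad t\ge0.
\end{equation}
If $\|\W(0)-\W^*(0)\|\le\rho$, then $C_0$ can be replaced by $1+\eps$.
\item[(ii)] The time average satisfies $\|\langle\W^*\rangle-\Wb\|\le\eps$. Moreover, $\|\W^*(t)-\Wb\|\le\eps$ for all $t\in[0,T]$ outside a set of measure at most $\eps T$.
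\item[(iii)] For every $t$ there is a harmonic function $\phi(t)$ on $\D$ such that $\|\W^*(t)-\Wb-\nabla\phi(t)\|_{L^1}\le\eps$.
\end{itemize}
\end{theorem}

The upper limit on $\alpha$ is the decay rate of the Stokes equations in $\D$. Thus perturbations decay almost as fast as they would without convection, and those of size at most $\rho$ undergo almost no transient growth. Since $\phi$ is periodic, (iii) implies that the bulk velocity is close to its laminar value at all times. The input depends on $(\D,R,a,\alpha,\eps,\rho)$ and on nothing else.

The limit $\W^*$ makes short excursions away from $\Wb$. The next result shows that, in the linearly unstable regime, this is forced by the actuation \eqref{BC}, even if the full state is measured.

\begin{proposition}\label{prop}
Assume that the linearization of \eqref{NS} at $\Wb$, with $f=0$, has an eigenvalue of positive real part with a sinuous eigenfunction. Then there is $c>0$ with the following property. Let $\W^*$ be a smooth solution for some input, and let $C_0\ge1$. Suppose that, for every sufficiently small $w_0\in\cH$, there are an input, which may depend on $w_0$, and a solution $\W$ such that
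\[
\W(0)=\W^*(0)+w_0,\qquad\sup_{t\ge0}\|\W(t)-\W^*(t)\|\le C_0\|w_0\|.
\]
Then $\sup_{t\ge0}\|\W^*(t)-\Wb\|\ge c/C_0$.
\end{proposition}

The assumption is the Tollmien--Schlichting instability. It is found numerically, for suitable periods, above the centerline Reynolds number $5772$ \cite{Orszag}, and it is proved for large Reynolds numbers and suitable periods in \cite{GGN}. Under this assumption, \eqref{GES} cannot hold with $\W^*=\Wb$. Also, for small $\eps$, the exceptional set in (ii) cannot be removed while keeping (i).

\begin{remark}\label{rem:BKW}
Theorem 1 of \cite{BKW} asserts exponential decay of the energy $E=\frac12\|\W-\Wb\|^2$ along any strong solution of a certain closed loop. This is compatible with Proposition~\ref{prop} because no such solution with $E(0)>0$ can obey that estimate for all time. In the notation of \cite{BKW}, the input amplitude is proportional to a real root $\Psi$ of $\Psi^3+\beta\Psi+q=0$, where $q\ge\alpha E+\frac{2\sqrt3}{9}|\beta|^{3/2}$. Since $|\beta\Psi|\le|\Psi|^3+\frac{2\sqrt3}{9}|\beta|^{3/2}$, this gives $\alpha E\le2|\Psi|^3$. The normal trace of a divergence-free field is bounded in $H^{-1/2}$ by its $L^2$ norm, so $|\Psi|\le CE^{1/2}$. Hence $E$ cannot take small positive values. We do not use that theorem.
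\end{remark}

\section{Proof of the Main Result}

Rescaling length, time and velocity, we assume $R=1$ and $L_x=2\pi$, so that $\alpha<\lambda$. We may also assume $\eps<1\le\rho$. Fix $\delta\in(0,1/12]$ such that
\begin{equation}\label{delta}
\alpha_1:=\frac{1-4\delta}{1+\delta}\,\lambda>\alpha,\qquad\frac{1+\delta}{1-\delta}\le1+\eps.
\end{equation}

One convention lets us restart \eqref{EI} at any time. Let $\mathcal T$ be the set of admissible starting times in \eqref{EI}. On $\mathcal T$, the function $\|w\|^2$ is the sum of a nonincreasing function and a continuous one. We replace $\|w(t)\|$ by the limit of $\|w(s)\|$ as $s\downarrow t$ in $\mathcal T$, and likewise for the distance from $\W$ to any other smooth field. This changes nothing on $\mathcal T$, which contains $0$. Elsewhere it can only increase the norm, by weak continuity, so it suffices to prove \eqref{GES} for the new function. That function is right-continuous, obeys the triangle inequality, and satisfies \eqref{EI} for all $s\le t$. Differential inequalities are understood in integrated form between any two times. Gr\"onwall's lemma applies to them, since the functions involved have locally bounded variation.

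\subsection{Design of the Stokes drift}

We first choose real numbers $m_1,\dots,m_J$ such that
\begin{equation}\label{cancel}
U_S(y):=\sum_{j=1}^Jm_j\cosh(2jy)\qquad\text{satisfies}\qquad\|\Ub'+U_S'\|_{L^\infty}\le\delta\lambda.
\end{equation}
To see that this is possible, note that $s\mapsto\cosh(2\sqrt s)$ is entire, with positive derivative on $[0,h^2]$. Hence $y^2$ is a smooth function of $\cosh2y\in[1,\cosh2h]$, and can be approximated in $C^1$ by polynomials in $\cosh2y$. Such polynomials are linear combinations of $1$ and the functions $\cosh2jy$.

Consider the symmetric, planar, harmonic gradients
\[
\mathbf c_j:=\nabla\big(j^{-1}\cosh jy\cos jx\big),\qquad\mathbf s_j:=\nabla\big(j^{-1}\cosh jy\sin jx\big).
\]
Direct computation gives
\begin{equation}\label{cs}
[\mathbf c_j,\mathbf s_j]=j\cosh(2jy)\,e_x,\qquad\mathbf c_j^y\mathbf s_j^x-\mathbf s_j^y\mathbf c_j^x=\sinh jy\cosh jy.
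\end{equation}
Let $I\subset(0,\eps)$ be a compact interval of positive length. Let $q_1,\dots,q_J$ be nonzero smooth $2\pi$-periodic functions of a variable $\tau$, with disjoint supports contained in $I$ modulo $2\pi$. Let $p_j$ be the constant multiple of $q_j'$ for which $\langle p_jq_j'\rangle=m_j/j$. Define a displacement and its velocity by
\[
\xi(\tau):=\sum_{j=1}^J\big(p_j(\tau)\mathbf c_j+q_j(\tau)\mathbf s_j\big),\qquad B:=\partial_\tau\xi.
\]
By \eqref{cs},
\begin{equation}\label{drift}
\tfrac12\langle[\xi,B]\rangle=U_Se_x,\qquad\langle\xi^yB^y\rangle=0,\qquad\langle\xi^yB^x\rangle\text{ depends only on }y.
\end{equation}
The first identity says that, for every frequency $\Omega$, the oscillation $\Omega^{1/2}B(\Omega t)$ has Stokes drift $U_Se_x$. We always take $\Omega$ to be a positive integer. We also fix a smooth $2\pi$-periodic function $\chi(\tau)$, equal to $1$ on $I$ and supported in $(0,\eps)$ modulo $2\pi$.

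The drift enters the energy balance through the operators
\[
L(\tau)w:=\PP\big[(B\cdot\nabla)w+(w\cdot\nabla)B\big],\qquad S(\tau)w:=2\,\PP\big[(w\cdot\nabla)\xi\big].
\]
The operator $L$ is bounded from $\cV$ to $\cH$. The operators $S$ and $S':=\partial_\tau S$ are bounded on $\cH$ and on $\cH\cap H^1$. They are self-adjoint on $\cH$, because $\nabla\xi$ is a Hessian.

\begin{lemma}\label{lem:drift}
For every $w\in\cV$ independent of $\tau$,
\[
(Lw,w)=\tfrac12(S'w,w),\qquad\big\langle(Sw,Lw)\big\rangle=\int_\D U_S'\,w^xw^y.
\]
\end{lemma}

\begin{proof}
The first identity holds because $((B\cdot\nabla)w,w)=0$. For the second, we may assume by density that $w$ is smooth and vanishes near the walls. Put $\mathcal L_uw:=(u\cdot\nabla)w+(w\cdot\nabla)u$. Then $2(w\cdot\nabla)\xi=\mathcal L_\xi w-\ad_\xi w$ and $\ad_\xi w\in\cV$, so
\[
(Sw,Lw)=(\PP\mathcal L_\xi w,\PP\mathcal L_Bw)-(\ad_\xi w,\mathcal L_Bw).
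\]
The first term is $\frac12\partial_\tau\|\PP\mathcal L_\xi w\|^2$ and has zero average. Since $\nabla B$ is a symmetric matrix, integration by parts gives $(v,\mathcal L_Bw)=-(\ad_Bv,w)$ for smooth $v$. The second term, with its sign, is therefore $(\ad_B\ad_\xi w,w)$. Now $\ad_B\ad_\xi+\ad_\xi\ad_B=\partial_\tau(\ad_\xi^2)$ has zero average. By the Jacobi identity and \eqref{drift},
\[
\langle\ad_B\ad_\xi\rangle=\tfrac12\ad_{\langle[B,\xi]\rangle}=-\ad_{U_Se_x}.
\]
Finally, $-(\ad_{U_Se_x}w,w)=\int_\D U_S'w^xw^y$.
\end{proof}

\subsection{Modified $L^2$ energy estimate}

Around an oscillating flow, the derivative of $\|w\|^2$ contains a term of size $\Omega^{1/2}$. We remove it by a small correction of finite rank, which can be differentiated along weak solutions.

\begin{lemma}\label{lem:lyap}
Let $\varrho>0$. For every sufficiently large $\Omega$, there is a smooth $2\pi$-periodic family $K(t)$ of self-adjoint operators on $\cH$, with $K(0)=0$ and $\|K(t)\|\le\delta$, that has the following property. Let $\W$ be a solution, let $G$ be a lift of its input, and put
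\[
w:=\W-G,\qquad Q:=G-\Wb-\Omega^{1/2}B(\Omega t),\qquad\cE:=\tfrac12\|w\|^2+\tfrac12(Kw,w).
\]
On any time interval where $\|w\|\le\varrho$ almost everywhere,
\begin{equation}\label{lyap}
\dot\cE\le-(1-2\delta)\|\nabla w\|^2+2\Big(\big\||Q|\,|w|\big\|+\|\cR(G)\|_*\Big)\|\nabla w\|.
\end{equation}
\end{lemma}

The rest of this subsection proves the lemma. The constants $C$ are independent of $\Omega$, and $o(1)$ denotes a quantity tending to zero as $\Omega\to\infty$. Both are uniform in $\tau$, $w$ and $G$.

\subsubsection{\underline{The correction}}
For $v,w\in\cV$, define the symmetric form
\[
(M(\tau)v,w):=(Sv,Lw)+(Lv,Sw).
\]
Since $w$ vanishes on the walls, $(Sv,(B\cdot\nabla)w)=-((B\cdot\nabla)Sv,w)$. Hence $|(Mv,w)|\le C\|\nabla v\|\|w\|$, so $M$ is bounded from $\cV$ to $\cH$. So is the periodic family $\tilde M(\tau):=\int_0^\tau(M-\langle M\rangle)$.

Let $\Pi$ be the spectral projector of $A$ onto the eigenvalues not exceeding $\Omega$. For $u\in\cH$ and $w\in\cV$,
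\begin{equation}\label{Pi1}
\|\nabla\Pi u\|\le\Omega^{1/2}\|u\|,\qquad\|\nabla\Pi w\|\le\|\nabla w\|,\qquad\|w-\Pi w\|\le\Omega^{-1/2}\|\nabla w\|.
\end{equation}
The operators $1-\Pi$ and $\Omega^{-1/2}A^{1/2}\Pi$ have norm at most one on $\cH$ and tend to zero strongly. They therefore tend to zero uniformly on compact sets. By Rellich's theorem,
\begin{equation}\label{Pi2}
\|u-\Pi u\|+\Omega^{-1/2}\|\nabla\Pi u\|\le o(1)\|u\|_{H^1},\qquad u\in\cH\cap H^1.
\end{equation}
The tangential trace of $u$ need not vanish here. We set
\[
K(t):=\Pi\big[\Omega^{-1/2}S(\Omega t)+\Omega^{-1}\tilde M(\Omega t)\big]\Pi.
\]
Then $K(0)=0$, and \eqref{Pi1}--\eqref{Pi2} give, for $w\in\cV$,
\begin{equation}\label{Kb}
\|K\|\le C\Omega^{-1/2},\qquad\|\nabla Kw\|\le o(1)\|\nabla w\|,\qquad\|\Omega^{1/2}Kw-Sw\|\le o(1)\|\nabla w\|.
\end{equation}

The finitely many coordinates of $v:=\Pi w$ are absolutely continuous in time, with derivatives given by \eqref{err}. We add the resulting identity for $\frac12(Kw,w)$ to \eqref{EI}. Using the first identity of Lemma~\ref{lem:drift}, we obtain $\dot\cE\le I_1+I_2+I_3+I_4$, where
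\begin{align*}
I_1&:=-\|\nabla w\|^2-(\nabla w,\nabla Kw),\\
I_2&:=\tfrac12\Omega^{1/2}\big[(S'v,v)-(S'w,w)\big]+\tfrac12\big((M-\langle M\rangle)v,v\big)-\Omega^{1/2}(Lw,Kw),\\
I_3&:=-\int_\D\Ub'w^xw^y+(\Wb\otimes w+w\otimes\Wb,\nabla Kw)-((w\cdot\nabla)w,Kw),\\
I_4&:=((w\cdot\nabla)w,Q)+(Q\otimes w+w\otimes Q,\nabla Kw)-(\cR(G),w+Kw).
\end{align*}

\subsubsection{\underline{Contribution of viscosity}}
By \eqref{Kb}, $I_1\le-(1-o(1))\|\nabla w\|^2$.

\subsubsection{\underline{Contribution of the oscillation}}
By the self-adjointness of $S'$ and \eqref{Pi1}--\eqref{Pi2},
\[
\Omega^{1/2}\big|(S'w,w)-(S'v,v)\big|=\Omega^{1/2}\big|\big((1-\Pi)S'(w+v),\,w-v\big)\big|\le o(1)\|\nabla w\|^2.
\]
Similarly, replacing $v$ by $w$ in the second term of $I_2$ costs at most $C\|\nabla(w+v)\|\|w-v\|\le C\Omega^{-1/2}\|\nabla w\|^2$. By \eqref{Kb}, the last term of $I_2$ equals $-(Lw,Sw)=-\frac12(Mw,w)$ up to $o(1)\|\nabla w\|^2$. Lemma~\ref{lem:drift} now gives
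\[
I_2\le-\tfrac12(\langle M\rangle w,w)+o(1)\|\nabla w\|^2=-\int_\D U_S'w^xw^y+o(1)\|\nabla w\|^2.
\]

\subsubsection{\underline{Contribution of the shear and of the nonlinear term}}
The second term of $I_3$ is at most $o(1)\|\nabla w\|^2$, by \eqref{Kb}. In both dimensions, interpolation, Sobolev's inequality and \eqref{Pi1} give
\[
\|Kw\|_{L^3}\le C\|Kw\|^{1/2}\|\nabla Kw\|^{1/2}\le C\Omega^{1/4}\|Kw\|\le C\Omega^{-1/4}\|w\|.
\]
Hence
\[
|((w\cdot\nabla)w,Kw)|\le\|w\|_{L^6}\|\nabla w\|\|Kw\|_{L^3}\le C\varrho\,\Omega^{-1/4}\|\nabla w\|^2.
\]

\subsubsection{\underline{Sum of the contributions}}
We have shown that
\[
\boxed{\;I_1+I_2+I_3\le-\big(1-o(1)-C\varrho\,\Omega^{-1/4}\big)\|\nabla w\|^2-\int_\D(\Ub'+U_S')\,w^xw^y\;}
\]
By \eqref{cancel} and \eqref{PH}, the integral is at most $\delta\|\nabla w\|^2$ in absolute value. For large $\Omega$ we also have $\|\nabla Kw\|\le\frac12\|\nabla w\|$, so $I_4$ is bounded by the last term of \eqref{lyap}. This proves Lemma~\ref{lem:lyap}. \qed

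\subsection{The flow in the core}

To use Lemma~\ref{lem:lyap}, we need a lift for which $Q$ and $\cR(G)$ are small. We first disregard the tangential boundary condition.

\begin{lemma}\label{lem:core}
For every $\Omega$ there is a smooth, planar, symmetric, divergence-free field $Y$, $2\pi$-periodic in time and with zero flux through each wall, such that
\[
\sup_t\Big(\|Y-\Wb-\Omega^{1/2}B(\Omega t)\|_{L^\infty}+\|\cR(Y)\|_*\Big)\le C\Omega^{-1/2},
\]
with $C$ independent of $\Omega$. Moreover, $Y(t)=\Wb$ whenever $\Omega t\notin I+2\pi\mathbb Z$.
\end{lemma}

\begin{proof}
Put $Y_1(\tau):=-\PP(\curl\Wb\times\xi)$. Then $\curl Y_1=\Ub''\xi^ye_z$, and so
\[
\curl Y_1\times B=\Ub''\,\xi^y\,(-B^ye_x+B^xe_y).
\]
By \eqref{drift}, the average of this field is a function of $y$ times $e_y$, which is a gradient. Therefore
\[
Y_2(\tau):=-\int_0^\tau\PP(\curl Y_1\times B)
\]
is periodic and vanishes outside $I+2\pi\mathbb Z$. We take
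\[
Y:=\Wb+\big(\Omega^{1/2}B+\Omega^{-1/2}Y_1+\Omega^{-1}Y_2\big)(\Omega t).
\]
Recall that $\PP(Y\cdot\nabla)Y=\PP(\curl Y\times Y)$, that $\cR(\Wb)=0$, and that $B$ is the gradient of a periodic harmonic function. It follows that
\[
\cR(Y)=\Omega^{1/2}\,\PP(\partial_\tau Y_1+\curl\Wb\times B)+\PP(\partial_\tau Y_2+\curl Y_1\times B)+O(\Omega^{-1/2})
\]
in $L^2$, and the two displayed terms vanish. All these operations preserve symmetry and planarity. The normal trace of $Y$ is that of $\Omega^{1/2}B$, which has zero mean.
\end{proof}

\subsection{Restoring the no-slip condition}

The next lemma uses the streaming mechanism of \cite{HF,Ilin,HLZZ}. We carry the expansion to third order, so that the residual is small in $\|\cdot\|_*$ at every time.

\begin{lemma}\label{lem:layer}
Fix $\Omega$ and $Y$ as in Lemma~\ref{lem:core}. For every integer $N\ge1$ there is a smooth, planar, symmetric, divergence-free field $Z$, $2\pi$-periodic in time, such that $Y+Z$ is a lift of an input, $Z(t)=0$ whenever $\chi(\Omega t)=0$, and
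\begin{equation}\label{layer}
\sup_t\Big(\|d\,Z\|_{L^\infty}+\|Z\|_{L^1}+\|\cR(Y+Z)-\cR(Y)\|_*\Big)+\|\langle Z\rangle\|\le CN^{-1/2}.
\end{equation}
The constant $C$ depends on $\Omega$ but not on $N$.
\end{lemma}

\begin{proof}
We work at the lower wall. Let $Y^0(x,t)$ be the trace of $Y$ there, and let $g$ be its tangential component. Note that $\chi(\Omega t)g=g$. Introduce the fast variables
\[
X=Nx,\qquad\eta=N(y+h),\qquad\sigma=N^2t.
\]
We write $\hat\nabla$, $\hat\nabla^\perp$ and $\hat\Delta$ for the operators in $(X,\eta)$, and
\[
\cS(\Psi,\pi):=(\partial_\sigma-\hat\Delta)\hat\nabla^\perp\Psi+\hat\nabla\pi.
\]
Let $\cA$ be the algebra of finite sums of terms
\[
c(x,t)\,\eta^le^{-\mu\eta}e^{i(kX+n\sigma)},\qquad l\in\{0,1,\dots\},\quad\re\mu>0,\quad k,n\in\mathbb Z,
\]
with $c$ smooth and $2\pi$-periodic in both variables. We call $(k,n)$ the harmonic of the term.

\emph{Step 1: the cell problem.} Let $F\in\cA^2$ have a single harmonic $(k,n)\ne(0,0)$. We claim that
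\begin{equation}\label{cell}
\cS(\Psi,\pi)=F,\qquad\partial_\eta\Psi|_{\eta=0}=0
\end{equation}
has a solution in $\cA^2$ with the same harmonic.

If $k\ne0$, taking the curl gives $(\partial_\sigma-\hat\Delta)\hat\Delta\Psi=\partial_\eta F^x-\partial_XF^y$. This is an ordinary differential equation in $\eta$ with constant coefficients, so it has a solution in $\cA$. Adding a multiple of the homogeneous solution $e^{-|k|\eta}$ enforces the boundary condition. The field $F-\cS(\Psi,0)$ is then curl-free, so it equals $\hat\nabla\pi$, where $\pi$ is its first component divided by $ik$.

If $k=0$, take $\pi=-\int_\eta^\infty F^y$ and $\Psi=-\int_\eta^\infty u$, where $u\in\cA$ solves $(in-\partial_\eta^2)u=F^x$. Since $n\ne0$, adding a multiple of the decaying solution $e^{-\sqrt{in}\,\eta}$ gives $u|_{\eta=0}=0$. This proves the claim.

For the harmonic $(0,0)$, the last construction still solves the equation in \eqref{cell}, but the value $u|_{\eta=0}$ is determined by $F$. In all cases $(x,t)$ are parameters, and we choose the solution linearly in $F$. For real data we take real parts.

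\emph{Step 2: two opposite waves.} Let $\mu=\mu_1+i\mu_2:=\sqrt{1+i}$, so that $\mu_1>1$, $\mu_2>0$ and $\mu_2^2=\mu_1^2-1$. With real amplitudes $\gamma_\pm(x,t)$ to be chosen, put
\[
\varphi(\eta):=e^{-\eta}-\mu^{-1}e^{-\mu\eta},\qquad\Psi_0:=\re\Big[\varphi(\eta)\big(\gamma_+e^{i(\sigma+X)}+\gamma_-e^{i(\sigma-X)}\big)\Big].
\]
Then $\varphi'(0)=0$ and $(\partial_\sigma-\hat\Delta)\hat\Delta\Psi_0=0$. As in Step 1, $\cS(\Psi_0,\pi_0)=0$ for some $\pi_0\in\cA$ with the same harmonics. We write $z_i:=\hat\nabla^\perp\Psi_i$. The average over $(X,\sigma)$ of the Reynolds stress is
\[
\langle z_0^xz_0^y\rangle=-\tfrac12(\gamma_+^2-\gamma_-^2)\,\im(\varphi'\bar\varphi).
\]
Its integral in $\eta$ involves the constant
\begin{align*}
\kappa:=\im\int_0^\infty\varphi'\bar\varphi\,d\eta
&=\im\Big[\frac1{\bar\mu(1+\bar\mu)}+\frac1{1+\mu}-\frac1{2\mu_1\bar\mu}\Big]\\
&=-\frac{\mu_2(\mu_1-1)(2\mu_1+1)}{2\mu_1(\mu_1+1)(2\mu_1^2-1)}\ne0.
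\end{align*}

\emph{Step 3: streaming.} By Step 1, we solve
\begin{equation}\label{ord2}
\cS(\Psi_1,\pi_1)=-(z_0\cdot\hat\nabla)z_0.
\end{equation}
Only harmonics with $k\in\{0,\pm2\}$ occur, and only the harmonic $(0,0)$ contributes to the trace of $z_1^x$. For that harmonic, the first component of \eqref{ord2} and decay at infinity give $\partial_\eta\langle z_1^x\rangle=\langle z_0^xz_0^y\rangle$. Hence
\[
z_1^x|_{\eta=0}=-\int_0^\infty\langle z_0^xz_0^y\rangle\,d\eta=\frac\kappa2(\gamma_+^2-\gamma_-^2).
\]
We choose $\gamma_\pm:=\chi(\Omega t)\mp g/(2\kappa)$. Then $z_1^x|_{\eta=0}=-g$.

\emph{Step 4: the third term.} With $\partial_x$ acting on the slow variable only, consider
\begin{equation}\label{ord3}
\cS(\Psi_2,\pi_2)=-(z_0\cdot\hat\nabla)z_1-\big((z_1+Y^0)\cdot\hat\nabla\big)z_0+2\partial_x\partial_Xz_0+(\partial_\sigma-\hat\Delta)\partial_x\Psi_0\,e_y-\partial_x\pi_0\,e_x.
\end{equation}
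Every harmonic on the right has odd $k$. By Step 1, there is a solution with $z_2^x|_{\eta=0}=0$.

\emph{Step 5: estimates.} Let $\theta_0(y)$ be smooth, equal to $1$ near $-h$ and to $0$ for $y\ge-h/2$. Substituting the fast variables, define on $\{y\le0\}$
\[
Z:=\nabla^\perp\Big[\theta_0\big(N^{-1/2}\Psi_0+N^{-1}\Psi_1+N^{-3/2}\Psi_2\big)\Big],\qquad\tilde\pi:=\theta_0\big(N^{3/2}\pi_0+N\pi_1+N^{1/2}\pi_2\big).
\]
Extend $Z$ symmetrically and $\tilde\pi$ evenly. At the lower wall, $Z^x=-g$, and $Z^y$ is the $x$-derivative of a periodic function. Thus $Y+Z$ is a lift of an input. If $\chi(\Omega t)=0$, then $\gamma_\pm(\cdot,t)=0$, so all the profiles vanish at that time.

Where $\theta_0=1$, we have
\[
Z=N^{1/2}z_0+z_1+N^{-1/2}(z_2-\partial_x\Psi_0\,e_y)-\big(N^{-1}\partial_x\Psi_1+N^{-3/2}\partial_x\Psi_2\big)e_y.
\]
Elsewhere $Z$, $\tilde\pi$ and their derivatives are exponentially small in $N$. In particular $|Z|\le CN^{1/2}e^{-cNd}$ for some $c>0$, which gives the first two bounds in \eqref{layer}. The field $z_0$ oscillates at frequency $N^2$ with a smooth periodic amplitude. One integration by parts in time therefore gives $|\langle Z\rangle|\le Ce^{-cNd}$, and hence the last bound.

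Finally, $\cR(Y+Z)-\cR(Y)=\PP\mathcal F$, where
\[
\mathcal F:=Z_t-\Delta Z+(Z\cdot\nabla)Z+(Y\cdot\nabla)Z+(Z\cdot\nabla)Y+\nabla\tilde\pi.
\]
Expand $\mathcal F$ in powers of $N^{1/2}$, using $Y=Y^0+O(\eta/N)$. The terms of order $N^{5/2}$ cancel because $\cS(\Psi_0,\pi_0)=0$. Those of orders $N^2$ and $N^{3/2}$ cancel by \eqref{ord2} and \eqref{ord3}. Thus $|\mathcal F|\le CNe^{-cNd}$, and \eqref{PH} gives $\|\PP\mathcal F\|_*\le2\|d\,\mathcal F\|\le CN^{-1/2}$.
\end{proof}

\subsection{A bound for large states}

Lemma~\ref{lem:lyap} gives no information outside a ball. There we use the classical extension of Hopf; see \cite{Temam}.

\begin{lemma}\label{lem:hopf}
For every $m>0$ there is $b(m)>0$ such that, if $|f|+|f_x|+|f_t|\le m$ on a time interval $[s,t]$, every solution satisfies
\[
\|\W(t)-\Wb\|\le e^{-\alpha(t-s)}\|\W(s)-\Wb\|+b(m).
\]
\end{lemma}

\begin{proof}
Let $\Phi$ be the primitive of $f$ in $x$ with zero mean, and let $\theta(y)$ be smooth, odd, and equal to $1$ near $h$. Then
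\begin{equation}\label{hopflift}
G:=\nabla^\perp(\theta\Phi)=\theta'\Phi\,e_x-\theta f\,e_y
\end{equation}
is a lift of $f$. Since $1/d$ is not integrable at the walls, $\theta$ can be chosen with $\sup d(|\theta|+|\theta'|)$ as small as we please. By \eqref{PH}, we can therefore arrange, with $\theta$ depending on $f$ only through $m$, that
\[
|((w\cdot\nabla)G,w)|=|((w\cdot\nabla)w,G)|\le\tfrac12(1-\alpha/\lambda)\|\nabla w\|^2.
\]
Both $\|G\|$ and $\|\cR(G)\|_*$ are bounded in terms of $m$. By \eqref{EI}, Young's inequality and \eqref{PH}, the field $w=\W-G$ satisfies $\frac{d}{dt}\|w\|^2\le-2\alpha\|w\|^2+C(m)$. Integrating and using the triangle inequality proves the lemma.
\end{proof}

\subsection{The input}

Let $\beta\in(0,\delta/4]$ be small. From now on, the constants $C$ and the smallness conditions on $\beta$ depend only on $(\D,\alpha,\delta,\eps)$. We may therefore fix $\beta$ before making the choices below.

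Given $\varrho$, choose $\Omega$ large enough for Lemmas~\ref{lem:lyap} and \ref{lem:core}, and then $N$ large in Lemma~\ref{lem:layer}. Since $\langle B\rangle=0$, we obtain a $2\pi$-periodic planar lift $G=Y+Z$ such that, with $Q$ as in Lemma~\ref{lem:lyap},
\begin{equation}\label{block}
\sup_t\Big(\|d\,Q\|_{L^\infty}+\|Q\|_{L^1}+\|\cR(G)\|_*\Big)<\beta,\qquad\|\langle G\rangle-\Wb\|<\beta.
\end{equation}
Moreover, $G(t)=\Wb$ near $t=0$, and also outside a fraction $\eps$ of the period. We call $G$ a \emph{block of radius} $\varrho$.

For a block $G_i$ with input $f_i$, put
\[
b_i:=b\big(1+\sup(|f_i|+|\partial_xf_i|+|\partial_tf_i|)\big)+2\sup_t\|G_i-\Wb\|+2.
\]
We make the following choices, in this order.
\begin{itemize}
\item $G_1$ is a block of radius $3\rho$.
\item $G_2$ is a block of radius $3\rho_2$, where $\rho_2:=\rho+b_1$.
\item $T_1$ and $T_2$ are positive multiples of $2\pi$ such that
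\begin{equation}\label{times}
(1+2b_1+2b_2)\,e^{-\alpha T_1}\le1,\qquad2\rho_2\,e^{-\alpha T_2}\le1.
\end{equation}
\end{itemize}
Let $T:=T_1+T_2$. We call the intervals $[nT,nT+T_1]$ \emph{phases of type 1}, and the intervals $[nT+T_1,(n+1)T]$ \emph{phases of type 2}. Let $G^\circ$ equal $G_i$ on the phases of type $i$. This field is smooth, because both blocks equal $\Wb$ near the switching times. Its input $f^\circ$ is smooth and $T$-periodic, and vanishes at $t=0$.

Let $\tilde f$ be a partial sum of the Fourier series of $f^\circ$ in $(x,t)$, and set
\[
f(x,t):=\tilde f(x,t)-\tilde f(x,0).
\]
This input has the form \eqref{waves} and vanishes at $t=0$. It tends to $f^\circ$ with all derivatives as the order of the partial sum increases. Let $G$ be the sum of $G^\circ$ and the lift \eqref{hopflift} of $f-f^\circ$, with $\theta$ fixed. We take the order so large that $\sup_t\|G-G^\circ\|\le\beta$, that the sum of the absolute values of $f-f^\circ$ and its first derivatives is at most $1$, and that the strict inequalities \eqref{block} hold for $G$. Here $Q$ is defined with the frequency of the current phase, and the average is taken over $[0,T]$.

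On each phase we use the operator $K$ of the corresponding block. Since both operators vanish at the switching times, $\cE$ is defined for all $t\ge0$, and \eqref{lyap} can be integrated across these times. We have
\begin{equation}\label{equiv}
\tfrac{1-\delta}2\|w\|^2\le\cE\le\tfrac{1+\delta}2\|w\|^2,\qquad\cE(nT)=\tfrac12\|w(nT)\|^2.
\end{equation}
Also, by \eqref{PH} and \eqref{block},
\begin{equation}\label{Qsmall}
2\big\||Q|\,|w|\big\|\le4\beta\|\nabla w\|\le\delta\|\nabla w\|,\qquad w\in\cV.
\end{equation}

\subsection{The periodic flow}

Let $\W$ be a solution of the two-dimensional problem, regarded as independent of $z$ if $\D$ is three-dimensional, and put $r:=\W-G$. As long as $\|r\|\le3$, inequalities \eqref{lyap}, \eqref{block} and \eqref{Qsmall} give
\begin{equation}\label{inv}
\dot\cE\le-(1-3\delta)\|\nabla r\|^2+2\beta\|\nabla r\|\le-\tfrac12\|\nabla r\|^2+4\beta^2\le-\tfrac\lambda2\cE+4\beta^2.
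\end{equation}
For small $\beta$, the condition $\cE\le8\beta^2/\lambda$ implies $\|r\|\le1$, so this condition is preserved in time. By \eqref{equiv}, the map $r(0)\mapsto r(T)$ sends the closed ball $\{\|r\|^2\le16\beta^2/\lambda\}$ of planar fields in $\cH$ into itself. It is continuous and compact, so it has a fixed point by Schauder's theorem.

We obtain a planar $T$-periodic solution $\W^*=G+r$. It is smooth for $t>0$, and hence for all $t$ by periodicity. From \eqref{inv},
\begin{equation}\label{rb}
\sup_t\|r\|\le C\beta,\qquad\int_s^t\|\nabla r\|^2\le C\beta^2(1+t-s).
\end{equation}
For small $\beta$, statements (ii) and (iii) follow from \eqref{block}, \eqref{rb}, the bound $\|G-G^\circ\|\le\beta$, and the fact that $G^\circ=\Wb$ outside a fraction $\eps$ of the period. In (iii), $\nabla\phi(t)$ is the oscillation $\Omega^{1/2}B(\Omega t)$ of the current phase. We may also assume $\sup_t\|\W^*-G^\circ\|\le1$.

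\subsection{Global convergence}

Let $\W$ be any solution, and put $w:=\W-\W^*$. We apply Lemma~\ref{lem:lyap} with the lift $\W^*$. Its residual is zero, and $Q$ is replaced by $Q+r$. Since $r$ is planar, Ladyzhenskaya's inequality on each plane $z=\text{const}$, followed by the Cauchy--Schwarz inequality in $z$, gives
\[
\big\||r|\,|w|\big\|^2\le C\|r\|\|\nabla r\|\|w\|\|\nabla w\|.
\]
By Young's inequality and \eqref{rb},
\[
2\big\||r|\,|w|\big\|\,\|\nabla w\|\le\delta\|\nabla w\|^2+C\beta^2\|\nabla r\|^2\|w\|^2.
\]
Thus, as long as $\|w\|$ does not exceed the radius of the current block,
\[
\dot\cE\le-(1-4\delta)\|\nabla w\|^2+C\beta^2\|\nabla r\|^2\|w\|^2\le\big(-2\alpha_1+C\beta^2\|\nabla r\|^2\big)\cE.
\]
By \eqref{rb}, the coefficient $C\beta^2\|\nabla r\|^2$ has integral at most $C\beta^4(1+t-s)$ over $[s,t]$. For small $\beta$, Gr\"onwall's lemma, \eqref{delta} and \eqref{equiv} yield
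\begin{equation}\label{local}
\|w(t)\|\le(1+\eps)e^{-\alpha(t-s)}\|w(s)\|.
\end{equation}
Since $1+\eps<2$ and $\|w\|$ is right-continuous, a solution that starts within one third of the radius cannot reach it. Hence \eqref{local} holds in each of the following cases:
\begin{itemize}
\item[(a)] $\|w(s)\|\le\rho$, and $t\ge s$ is arbitrary;
\item[(b)] $\|w(s)\|\le\rho_2$, and $[s,t]$ lies in a phase of type 2.
\end{itemize}
Case (a) with $s=0$ is the last assertion of (i).

Now suppose that $\|w(0)\|>\rho\ge1$. If $[s,t]$ lies in a phase of type $i$, then Lemma~\ref{lem:hopf} and the definition of $b_i$ give
\begin{equation}\label{large}
\|w(t)\|\le e^{-\alpha(t-s)}\|w(s)\|+b_i.
\end{equation}
Since $e^{-\alpha T}\le1/2$ by \eqref{times}, iteration gives, for all integers $n\ge0$ and all $t\ge0$,
\begin{equation}\label{large2}
\|w(nT)\|\le e^{-\alpha nT}\|w(0)\|+2(b_1+b_2),\qquad\|w(t)\|\le e^{-\alpha t}\|w(0)\|+3(b_1+b_2).
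\end{equation}
Let $n\ge1$ be the least integer with $e^{-\alpha nT}\|w(0)\|\le1$, and put $t_*:=(n+1)T$. Then $\|w(nT)\|\le1+2b_1+2b_2$. By \eqref{large} and \eqref{times},
\[
\|w(nT+T_1)\|\le1+b_1\le\rho_2.
\]
Case (b) and \eqref{times} now give $\|w(t_*)\|\le1$. By case (a), $\|w(t)\|\le2e^{-\alpha(t-t_*)}$ for $t\ge t_*$. For $t\le t_*$, \eqref{large2} gives
\[
\|w(t)\|\le e^{-\alpha t}\|w(0)\|+3(b_1+b_2)e^{-\alpha(t-t_*)}.
\]
By the minimality of $n$, we have $e^{\alpha t_*}<e^{2\alpha T}\|w(0)\|$. Therefore \eqref{GES} holds with
\[
C_0:=(2+3b_1+3b_2)\,e^{2\alpha T}.
\]
This completes the proof of Theorem~\ref{thm}. \qed

\subsection{Proof of Proposition~\ref{prop}}

The linearized operator has compact resolvent and commutes with the reflection in $y$. Its adjoint therefore has a smooth sinuous eigenfunction $\zeta\in\cV+i\cV$, with $\re\zeta\ne0$, such that for some $\Lambda$ with $\re\Lambda>0$,
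\[
(\nabla w,\nabla\zeta)+\big((\Wb\cdot\nabla)w+(w\cdot\nabla)\Wb,\zeta\big)=-\Lambda(w,\zeta),\qquad w\in\cV.
\]
This identity also holds for $w:=\W(t)-\W^*(t)$ at almost every $t$, even if the two inputs differ. Indeed, the sinuous part of $w$ lies in $\cV$ by \eqref{BC}, and the symmetric part contributes to neither side.

Let $m:=\sup_t\|\W^*-\Wb\|$, which we may assume finite, and let $\ell:=(w,\zeta)$. Testing the two equations against $\zeta$ and subtracting, we find
\[
|\dot\ell-\Lambda\ell|\le\|\nabla\zeta\|_{L^\infty}(2m+\|w\|)\|w\|.
\]
Since $\ell$ is bounded, $\ell(0)=-\int_0^\infty e^{-\Lambda t}(\dot\ell-\Lambda\ell)\,dt$. Hence
\[
|(w_0,\zeta)|\le\frac{\|\nabla\zeta\|_{L^\infty}}{\re\Lambda}\,\big(2m+C_0\|w_0\|\big)\,C_0\|w_0\|.
\]
Take $w_0=s\re\zeta$ and let $s\downarrow0$. We obtain $mC_0\ge c:=\re\Lambda\,\|\re\zeta\|/(2\|\nabla\zeta\|_{L^\infty})$. \qed

\section{Explicit Example}

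In a long channel, one wavenumber suffices for the drift. We keep the units $R=1$, $L_x=2\pi$, and assume $h\le1$ and $a>0$. Take $J=1$ and $m_1=a/4$ in \eqref{cancel}. Then
\[
|\Ub'+U_S'|=a\big|\tfrac12\sinh2y-y\big|\le ah^3.
\]
The centerline Reynolds number is $R_c=\Ub(0)h=ah^3/2$. In the original units, \eqref{cancel} therefore holds as soon as
\[
\frac{2\pi h}{L_x}\le1\qquad\text{and}\qquad R_c\Big(\frac{2\pi h}{L_x}\Big)^2\le\frac{\delta\pi^2}{8}.
\]
The sign $m_1>0$ means that the loop $(p_1,q_1)$ has the orientation of $(\cos\tau,\sin\tau)$. For that circular loop, $\xi$ is the gradient of $\cosh y\cos(x-\tau)$, a wave that travels downstream. Reversing the direction changes the sign of $U_S$, and the effective shear is then at least $2|\Ub'|$.

These signs agree with the computations in \cite{LMK,MJ,LMJ}, where downstream waves stabilize and upstream waves destabilize. This suggests that the Stokes drift plays a part in those observations. Theorem~\ref{thm} does not cover them, since they involve a single wave of small amplitude, without the short waves of Lemma~\ref{lem:layer}.

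\section{Conclusion and Outlook}

In a periodic channel of dimension two or three, a fixed finite sum of traveling waves with zero net flux makes one laminar flow globally exponentially stable, at any Reynolds number. Convection is responsible for this, as envisaged in \cite{BKW}, through two quadratic effects. The Stokes drift cancels the production of perturbation energy in the core, and streaming restores the no-slip condition at the walls.

The proof takes the frequencies large without optimizing them, and it gives no useful bound on the amplitudes, the number of waves, or the constant $C_0$. It remains open whether a single sinusoidal wave can suffice at large Reynolds number, and whether global stabilization can be achieved with less power than the turbulent flow consumes.

\end{document}
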